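# The Price of Hierarchy for Sparse Matrix-Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph partitioning characterizes the communication cost of sparse matrix-matrix multiplication (SpGEMM), for any given nonzero structures, on a machine with one cache or one level of parallelism. We ask whether the optima for the different levels of a hierarchical machine can be attained together, as they can for dense matrices. They cannot, and we determine the worst-case loss. Our results count words and concern classical algorithms, which form every nontrivial product.

For caches of sizes $m\le M$, the best single schedule exceeds the optimal traffic of one of the two by a worst-case factor of $\min\{\sqrt m,(M/m)^{1/4}\}$. This is tight to within $O(\log m)$, and to within a constant when $M\le m^3/\log^4m$ or when $M\ge m^{3+\varepsilon}$ for fixed $\varepsilon>0$. Over all cache sizes up to $M$, the factor is $O(M^{1/6})$ and $\Omega(M^{1/6}/\log^{1/3}M)$. For $p\ge s^{10}$ nodes with $s$ processors each, the corresponding factor for the number of matrix entries that a node or a processor accesses is $\Theta(s^{1/6})$.

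The lower bounds use instances of polynomial size with one dense input. They apply even to algorithms that know both the machine and the nonzero structure.

## 1. Introduction

The running time of SpGEMM is usually governed by data movement, and the amount of data that must move depends on where the nonzeros lie. Ballard, Druinsky, Knight, and Schwartz [2016] made this dependence precise. They associated a hypergraph with each pair of input matrices and showed that its best partition gives the optimal communication cost, to within a constant factor in the sequential case and a logarithmic factor in the parallel case.

Their partitioning problems have one machine parameter, either a fast-memory size or a number of processors. Real machines have several caches, and their processors are grouped into nodes. For dense matrices this causes no asymptotic difficulty, because recursive blocking is optimal at every level. For sparse matrices, each level has its own optimal partition, and nothing forces these partitions to be nested.

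In this paper we ask how much is lost by requiring them to be. We compare one algorithm, at each level, with the best algorithm for that level alone on the same input. We call the worst-case value of the best achievable ratio the *price of hierarchy*. Sec. 2 reviews related work, and Sec. 3 defines the price for classical algorithms in parallel and sequential models that count words.

We prove lower bounds in Sec. 4. They all come from one family of dense-times-sparse products, in which the nonzeros of the sparse factor are paths of length three in a random graph. Grouping the paths by their middle edge gives small dense blocks that suit the lower level. Grouping them by their endpoints gives large sparse blocks that suit the upper level. We show that no algorithm benefits from both groupings. Thus a lower bound that treats each level separately can be polynomially loose on a hierarchical machine, even if it is exact for every level.

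We give matching algorithms in Sec. 5. They take an optimal partition for one suitably chosen level and either merge its parts or split them recursively. For any finite set $\mathcal M$ of cache sizes with largest element $M$, the price lies between $\Omega(\Lambda/\log 2\Lambda)$ and $O(\Lambda)$, where

$$\Lambda=\max_{m\in\mathcal M}\ \min\{\sqrt m,\ (M/m)^{1/4}\}\ \le\ M^{1/6}. \tag{1}$$

For $p$ nodes with $s$ processors each, the price is $O(s^{1/6})$, and this is tight when $p\ge s^{10}$. As in the single-level theory, we do not charge for finding the partitions. Sec. 6 discusses what remains open.

## 2. Related Work

Our sequential model is that of Hong and Kung [1981], and we use their technique of dividing an execution into segments. Irony, Toledo, and Tiskin [2004] introduced the Loomis–Whitney inequality to this subject. Ballard et al. [2011] extended these bounds to much of linear algebra and applied them to hierarchies one level at a time. For dense multiplication, the cache-oblivious algorithm of Frigo et al. [1999] attains the bounds at all levels up to constant factors. Smith and van de Geijn [2019] studied the remaining trade-offs between cache levels.

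For sparse matrices, Pagh and Stöckel [2014] and Dusefante and Jacob [2018] gave cache-aware and cache-oblivious bounds in terms of dimensions and nonzero counts. Our benchmark is instead the optimum for the given instance, as characterized by Ballard et al. [2016]. Dinh et al. [2026] derived computable instance-specific lower bounds from entropy inequalities, also for one fast-memory size at a time.

The closest earlier result is due to Bilardi and Peserico [2001]. They exhibited computations for which every schedule is polynomially suboptimal on at least one of two memory hierarchies. The general phenomenon is therefore theirs. To our knowledge it has not been shown to occur in matrix multiplication, and its extent there has not been determined.

Simon and Teng [1997] showed that recursive bisection can be far from optimal. Papp, Anegg, and Yzelman [2023] showed that ignoring the hierarchy can give poor hypergraph partitions for hierarchical costs. Those results concern particular partitioning strategies, whereas our lower bounds concern all nested partitions. On the practical side, Yzelman and Bisseling [2009] used recursive partitioning for cache-oblivious sparse matrix-vector multiplication, and Bellavita et al. [2026] designed an SpGEMM algorithm for hierarchical interconnects.

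We borrow two techniques. Greiner and Jacob [2010] obtained single-level lower bounds for sparse-times-dense multiplication from matrices without small dense submatrices, and our graph $R$ in Sec. 4.1 plays that role. The eight-way recursion in Sec. 5.1 is a deterministic version of the one that Pagh and Silvestri [2014] used to enumerate triangles.

## 3. Hypergraph Model for Hierarchical Machines

### 3.1 Notation and Assumptions

An *instance* is a pair of nonzero structures for matrices $\mathbf A$ and $\mathbf B$ with no zero rows or columns. Let $\mathbf C=\mathbf A\mathbf B$, ignoring cancellation. A *multiplication* is a triple $(i,k,j)$ with $a_{ik}\ne0$ and $b_{kj}\ne0$. We write $\mathcal V$ for the set of multiplications, $F=|\mathcal V|$, and $\nu$ for the total number of nonzeros in the three matrices. We consider only algorithms that evaluate all of these products and add them up.

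In the fine-grained hypergraph of Ballard et al. [2016], each nonzero is a net containing the multiplications that use it. For $X\subseteq\mathcal V$, let $W^{\mathbf A}(X)$, $W^{\mathbf B}(X)$, and $W^{\mathbf C}(X)$ be the entries of the three matrices used by $X$. The *footprint* of $X$ is

$$\varphi(X)=|W^{\mathbf A}(X)|+|W^{\mathbf B}(X)|+|W^{\mathbf C}(X)|.$$

It is monotone and subadditive. The inequality of Loomis and Whitney [1949] gives

$$|X|\le\bigl(|W^{\mathbf A}(X)|\,|W^{\mathbf B}(X)|\,|W^{\mathbf C}(X)|\bigr)^{1/2}\le(\varphi(X)/3)^{3/2}. \tag{2}$$

The *volume* of a partition $\mathcal P$ is $\operatorname{vol}(\mathcal P)=\sum_{X\in\mathcal P}\varphi(X)$. Parts may be empty. All implied constants are absolute.

### 3.2 Parallel Model

Consider $p$ nodes with $s$ processors each. A *two-level parallelization* is a $p$-way partition $\mathcal P$ of $\mathcal V$ together with a refinement $\mathcal P'$ that divides each part into $s$ parts.

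**Definition 3.1.** Let $L(q)$ be the minimum, over all $q$-way partitions of $\mathcal V$, of the largest footprint of a part. The *price* of a two-level parallelization is

$$\max\Bigl\{\max_{X\in\mathcal P}\frac{\varphi(X)}{L(p)},\ \max_{X'\in\mathcal P'}\frac{\varphi(X')}{L(ps)}\Bigr\}.$$

We let $\pi(p,s)$ be the supremum, over instances, of the least price.

This definition does not mention load balance, which can be restored afterwards.

**Lemma 3.2.** *Any two-level parallelization can be modified so that each processor performs at most $3\lceil F/(ps)\rceil$ multiplications, while the largest footprint at each level grows by a factor of at most $3$.*

*Proof.* Cut each processor's part into as few pieces as possible with at most $\lceil F/(ps)\rceil$ multiplications each. There are at most $2ps$ pieces. Collect the pieces of each node into as few bundles as possible with at most $s$ pieces each. There are at most $3p$ bundles. Give each node at most three bundles, and give each of its processors at most one piece from each of them. ∎

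We now relate footprints to the cost used by Ballard et al. [2016, Sec. 4.1]. They also assign each nonzero an owner, which counts as a member of that nonzero's net. They charge a processor for its *cut*, the number of nets that it shares with other processors. The same definition applies to nodes. A processor or node that performs $X$ and owns $z$ nonzeros has a cut between $\varphi(X)-z$ and $\varphi(X)+z$. Moreover $L(q)\ge\lceil\nu/q\rceil$, since every nonzero is used.

Call an algorithm *balanced* if each processor has at most three times its rounded-up share of the multiplications, and each processor and node has at most three times its rounded-up share of the nonzeros. Let $C(q)$ be the least possible maximum cut of a balanced algorithm on $q$ processors. Lemma 3.2 and an even distribution of the nonzeros give

$$L(q)-3\lceil\nu/q\rceil\le C(q)\le4L(q).$$

In the same way, a parallelization of price $\rho$ yields a balanced algorithm with cuts $O(\rho)\,(C(q)+\lceil\nu/q\rceil)$ at both levels $q\in\{p,ps\}$. Conversely, a balanced algorithm whose parallelization has price $\rho\ge3$ has a cut of at least $(\rho-3)\,C(q)/4$ at one of the two levels.

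### 3.3 Sequential Model

A *schedule* $\sigma$ is a straight-line program that evaluates each multiplication once and sums the products in any order. Fused multiply-adds are allowed. Recomputation would not help: only one evaluation of each product reaches the output, and the others can be deleted. Every ordering of $\mathcal V$ defines a schedule through the updates $c_{ij}\leftarrow c_{ij}+a_{ik}b_{kj}$.

Operations act on data in a fast memory of $m\ge3$ words, which is initially empty. The inputs begin in slow memory, and the outputs must end there.

**Definition 3.3.** Let $Q_\sigma(m)$ be the least number of loads and stores with which $\sigma$ can be executed, and let $Q(m)=\min_\sigma Q_\sigma(m)$. For a finite set $\mathcal M$ of capacities, the *price* of $\sigma$ is $\max_{m\in\mathcal M}Q_\sigma(m)/Q(m)$. We let $\pi(\mathcal M)$ be the supremum, over instances, of the least price.

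Both $Q_\sigma$ and $Q$ are nonincreasing. The schedule may depend on $\mathcal M$, and its loads and stores are optimized separately for each capacity. Our lower bounds therefore hold under any replacement policy. The next lemma is the standard link between schedules and partitions.

**Lemma 3.4.**

*(a) If an ordering of $\mathcal V$ is divided into intervals with footprints at most $m$ and volume $V$, then its schedule satisfies $Q_\sigma(m)\le2V$.*

*(b) The multiplications of any schedule $\sigma$, in execution order, can be divided into at most $\lceil Q_\sigma(m)/m\rceil$ intervals with footprints at most $3m$ and volume at most $6Q_\sigma(m)$.*

*Proof.* For (a), load the entries used by each interval, perform its updates, and store the results.

For (b), write $Q=Q_\sigma(m)$. If $Q\le m$, use one interval, whose footprint is $\nu\le Q$. Otherwise, divide an optimal execution into $\lceil Q/m\rceil\le2Q/m$ segments with at most $m$ loads and stores each. An input entry used in a segment is resident at its start or is loaded during it. An output entry that receives a product in the segment has a partial sum that is resident at its end or is stored during it. Hence each footprint is at most $m+m+m$. ∎

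Applying (a) to singleton intervals, and combining (b) with (2), shows that the schedule of every ordering satisfies

$$Q_\sigma(m)\le6F\le12\sqrt m\,Q(m). \tag{3}$$

## 4. Communication Lower Bounds

### 4.1 An Instance with Two Incompatible Partitions

Call a graph *$(t,D)$-sparse* if every subgraph with at most $t$ edges has an orientation with all outdegrees at most $D$. It suffices that no subgraph has $x\ge1$ vertices and exactly $Dx\le t$ edges. In that case, any set of at most $t$ edges has at most $D$ times as many edges as endpoints. Hall's theorem then assigns each edge to one of its endpoints, with at most $D$ edges per vertex.

The construction has positive integer parameters $g\le G\le n$, $D$, $t$, and $T$. Put

$$b=4nT^2,\qquad N=nb,\qquad\theta=G/n.$$

We call the parameters *admissible* if

$$\Bigl(\frac{D^2}{\theta t}\Bigr)^{D}\ge16N\qquad\text{and}\qquad Gn\ge16\ln(2N). \tag{4}$$

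Let $U$ be a set of $N$ *points*. We will choose $g$ partitions of $U$, each into $b$ *blocks* of size $n$. Let $Y$ be the set of all $gb$ blocks, where blocks of different partitions count as distinct, and let $H$ be the incidence graph between $U$ and $Y$. Every point lies in exactly $g$ blocks. We will also choose a set $R\subseteq U\times U$, viewed as a bipartite graph between two copies of $U$.

**Lemma 4.1.** *For admissible parameters, the partitions and $R$ can be chosen so that*

1. *$H$ is $(T,2)$-sparse;*
2. *$R$ is $(t,D)$-sparse; and*
3. *$Gn/2\le|R\cap(y\times v)|\le2Gn$ for all $y,v\in Y$.*

*Proof.* Choose the partitions independently and uniformly. Independently, put each pair in $R$ with probability $\theta$.

Both graphs are bipartite with at most $2N$ vertices. There are at most $(2N)^x$ ways to choose $x$ vertices. They span at most $x^2/4$ possible edges, so there are at most $(x/d)^{dx}$ ways to choose $dx$ of these edges. If each such edge set is present with probability at most $q^{dx}$, then the expected number of subgraphs with $x$ vertices and $dx$ edges is at most

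$$\bigl[\,2N(qx/d)^d\,\bigr]^x. \tag{5}$$

For $H$, take $d=2$ and $x\le T/2$. Generate each partition by placing the points at random into $N$ slots, $n$ per block, and reveal the specified incidences one at a time. Each has conditional probability at most $n/(N-T)\le2/b$. With $q=2/b$, the bracket in (5) is at most $nT^2/(2b)=1/8$.

For $R$, take $d=D$, $q=\theta$, and $x\le t/D$. The bracket is at most $2N(\theta t/D^2)^D\le1/8$ by (4). Summing over $x$, each of the first two properties fails with probability at most $1/7$.

Given the partitions, $|R\cap(y\times v)|$ is binomial with mean $Gn$. By Chernoff's bounds, it leaves the stated range with probability at most $2e^{-Gn/8}$. There are at most $N^2$ pairs of blocks, so by (4) the third property fails with probability at most $1/2$. The three failure probabilities sum to less than one. ∎

Fix $H$ and $R$ as in Lemma 4.1.

**Definition 4.2.** A *path* is a tuple $(y,u,z,v)$ with $y,v\in Y$, $u\in y$, $z\in v$, and $(u,z)\in R$. The matrix $\mathbf B$ has one nonzero for each path, in row $(u,v)$ and column $(y,z)$, and we delete its zero rows and columns. The matrix $\mathbf A$ is dense with $I$ rows, where $I$ is a multiple of both $g$ and $G$.

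A multiplication thus consists of a row $i$ of $\mathbf A$ and a path $(y,u,z,v)$. It uses the $\mathbf A$-entry $(i,u,v)$, the $\mathbf B$-entry $(y,u,z,v)$, and the $\mathbf C$-entry $(i,y,z)$. There are two natural partitions.

- **Cubes.** Divide the rows of $\mathbf A$ into groups of $g$. Fix a group and the middle edge $(u,z)$. There are $g$ choices each of $i$, $y$, and $v$, so a cube has $g^3$ multiplications and footprint $3g^2$. This partition has volume $3F/g$.
- **Slabs.** Divide the rows of $\mathbf A$ into groups of $G$. Fix a group and the endpoints $(y,v)$. A slab has between $G^2n/2$ and $2G^2n$ multiplications. It uses at most $Gn$ entries of each of $\mathbf A$ and $\mathbf C$ and at most $2Gn$ entries of $\mathbf B$, so its footprint is at most $4Gn$. This partition has volume at most $8F/G$.

We will take $D\ll g\ll G$. Cubes then achieve about $g$ multiplications per word in a small memory, and slabs achieve about $G$ in a large one. The following lemma says that in nested partitions, either the coarse parts do no better than cubes or the fine parts achieve only about $D$.

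**Lemma 4.3.** *Let $\mathcal P$ be a partition of this instance with footprints at most $T/2$, and let $\mathcal P'$ be a refinement of $\mathcal P$ with footprints at most $t$. Then*

$$F\le2g\operatorname{vol}(\mathcal P)+2D\operatorname{vol}(\mathcal P').$$

*Proof.* Fix $X\in\mathcal P$. It uses at most $T/2$ paths, and their incidences $u\in y$ and $z\in v$ form a subgraph of $H$ with at most $T$ edges. Orient this subgraph with outdegrees at most $2$. Call a multiplication of $X$ *outward* if its two incidences are oriented $u\to y$ and $z\to v$.

A multiplication that is not outward has $v\to z$ or $y\to u$.

- Suppose $v\to z$. Given the $\mathbf A$-entry $(i,u,v)$, there are at most $2$ choices of $z$, and there are $g$ choices of a block $y$ containing $u$.
- Suppose $y\to u$. Given the $\mathbf C$-entry $(i,y,z)$, there are at most $2$ choices of $u$, and there are $g$ choices of a block $v$ containing $z$.

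Hence at most $2g\,\varphi(X)$ multiplications of $X$ are not outward.

Now fix $X'\in\mathcal P'$ with $X'\subseteq X$. The middle edges of its paths form a subgraph of $R$ with at most $t$ edges. Orient this subgraph with outdegrees at most $D$, and consider an outward multiplication of $X'$.

- Suppose $u\to z$. Given the $\mathbf A$-entry $(i,u,v)$, there are at most $D$ choices of $z$. There are at most $2$ choices of $y$, because $u\to y$.
- Suppose $z\to u$. Given the $\mathbf C$-entry $(i,y,z)$, there are at most $D$ choices of $u$. There are at most $2$ choices of $v$, because $z\to v$.

Hence at most $2D\,\varphi(X')$ multiplications of $X'$ are outward. Summing over all $X$ and $X'$ gives the result. ∎

### 4.2 Parallel Lower Bound

**Theorem 4.4.** *If $p\ge s^{10}$, then $\pi(p,s)=\Omega(s^{1/6})$. The bound is witnessed by an instance with dense $\mathbf A$ and size polynomial in $p$.*

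*Proof.* Every price is at least $1$, so we may assume that $s$ is large. Let $\lambda=\lfloor s^{1/6}\rfloor$, so that $\lambda^6\le s\le2\lambda^6$. Take

$$D=\lambda,\quad g=\lambda^2,\quad G=\lambda^3,\quad n=\lambda^6,\quad t=\lfloor\lambda^5/2\rfloor,\quad T=2\lambda^{10}.$$

Then $D^2/(\theta t)\ge2$ and $N=16\lambda^{32}$, so (4) holds for large $\lambda$. Also $|Y|^2=256\lambda^{56}\le s^{10}\le p$.

Let $I=G\lfloor p/|Y|^2\rfloor$. The number of slabs is between $p/2$ and $p$. Since $G^2n=\lambda^{12}$, it follows that

$$p\lambda^{12}/4\le F\le2p\lambda^{12}.$$

Giving each node at most one slab shows that $L(p)\le4\lambda^9$. There are $F/\lambda^6\le2ps$ cubes, and giving each processor at most two shows that $L(ps)\le6\lambda^4$.

Suppose that a two-level parallelization has node footprints at most $\lambda^{10}/32$ and processor footprints at most $\lambda^5/64$. Lemma 4.3 then gives

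$$F\le2\lambda^2\cdot p\cdot\frac{\lambda^{10}}{32}+2\lambda\cdot2p\lambda^6\cdot\frac{\lambda^5}{64}=\frac{p\lambda^{12}}8,$$

a contradiction. So some node has footprint greater than $\lambda L(p)/128$, or some processor has footprint greater than $\lambda L(ps)/384$. ∎

By Sec. 3.2, the same gap holds for the cuts of balanced algorithms. Some lower bound on $p$ is needed, since $\pi(1,s)=1$.

### 4.3 Sequential Lower Bound

We first derive a bound with two free parameters and then choose them.

**Lemma 4.5.** *There is a constant $M_0$ with the following property. Let $3\le m\le M$ with $M\ge M_0$, and let $\lambda$ and $D$ be positive integers such that*

$$3\lambda^2D^2\le m\qquad\text{and}\qquad\Bigl(\frac{M}{24\lambda^4m}\Bigr)^D\ge144M^4. \tag{6}$$

*Then there is an instance with dense $\mathbf A$ and $M^{O(1)}$ nonzeros on which every schedule $\sigma$ satisfies*

$$192\,\frac{Q_\sigma(M)}{Q(M)}+108\,\frac{Q_\sigma(m)}{Q(m)}\ge\lambda.$$

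*Proof.* Take

$$g=\lambda D,\quad G=\lambda^2D,\quad n=\lfloor M/(4G)\rfloor,\quad t=3m,\quad T=6M,\quad I=gG.$$

By (6), $M>24\lambda^4m\ge72G^2$, so $n\ge M/(8G)\ge G$. It follows that $\theta\le8G^2/M$ and

$$\frac{D^2}{\theta t}\ge\frac{M}{24\lambda^4m}.$$

Since $N=144n^2M^2\le9M^4$, the first condition in (4) follows from (6). The second holds for large $M$ because $Gn\ge M/8$. All matrix dimensions are polynomial in $M$.

Cubes have footprint $3g^2\le m$, and slabs have footprint at most $4Gn\le M$. Lemma 3.4(a) therefore gives

$$Q(m)\le6F/g\qquad\text{and}\qquad Q(M)\le16F/G. \tag{7}$$

Now apply Lemma 3.4(b) to $\sigma$ with capacities $M$ and $m$. This gives two partitions $\mathcal P$ and $\mathcal P''$ of the same ordering into intervals. Let $\mathcal P'$ be their common refinement. The partition $\mathcal P$ has fewer than $Q_\sigma(M)/M\le Q_\sigma(m)/m$ boundaries between intervals. Inserting one of them into $\mathcal P''$ adds at most $3m$ to its volume. Hence

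$$\operatorname{vol}(\mathcal P)\le6Q_\sigma(M)\qquad\text{and}\qquad\operatorname{vol}(\mathcal P')\le9Q_\sigma(m).$$

The footprints of $\mathcal P$ and $\mathcal P'$ are at most $T/2$ and $t$, respectively, so Lemma 4.3 yields

$$F\le12g\,Q_\sigma(M)+18D\,Q_\sigma(m).$$

Divide by $F$, and use (7) together with $G/g=g/D=\lambda$. ∎

**Theorem 4.6.** *For all $3\le m\le M$,*

$$\pi(\{m,M\})=\Omega\Bigl(\min\Bigl\{\frac{\sqrt m}{\log m},\ \Bigl(\frac Mm\Bigr)^{1/4}\Bigr\}\Bigr).$$

*If $M\ge m^{3+\varepsilon}$ with $0<\varepsilon\le1$, then $\pi(\{m,M\})=\Omega(\varepsilon\sqrt m)$. Both bounds are witnessed by instances with dense $\mathbf A$ and $M^{O(1)}$ nonzeros.*

*Proof.* By Lemma 4.5, any $\lambda$ and $D$ satisfying (6) give $\pi(\{m,M\})\ge\lambda/300$. If $M<M_0$, or if the value of $\lambda$ chosen below is zero, then the claimed bound is $O(1)$ and holds trivially.

Suppose first that $M\ge m^{3+\varepsilon}$. Take $D=\lceil24/\varepsilon\rceil$ and $\lambda=\lfloor\sqrt{m/3}/D\rfloor$. Then $24\lambda^4m\le m^3$ and $M/m^3\ge M^{\varepsilon/4}$. The left side of the second condition in (6) is therefore at least $M^6\ge144M^4$. This proves the second claim. With $\varepsilon=1$, it also proves the first claim for $M\ge m^4$.

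If $M<m^4$, take $D=\lceil\log_2(144M^4)\rceil=O(\log m)$ and

$$\lambda=\Bigl\lfloor\min\bigl\{\sqrt{m/3}\,/D,\ (M/(48m))^{1/4}\bigr\}\Bigr\rfloor.$$

Then $M/(24\lambda^4m)\ge2$, and (6) holds. ∎

We compare this result with the single-level theorem of Ballard et al. [2016, Sec. 4.2], whose bound can be attained for either capacity alone. Suppose that a machine with both caches charges $1/Q(m)$ per word at the first and $1/Q(M)$ per word at the second. The optimal costs of the two levels then sum to $2$, while every schedule costs $\Omega(\lambda)$. The inequality in Lemma 4.5 is linear, so the conclusion also holds for the expected costs of randomized schedules.

The effect does not occur in sequential sparse matrix-vector multiplication in this model. There $F\le\nu\le Q(m)$, so every ordering is optimal to within a constant factor.

## 5. Communication Upper Bounds

### 5.1 Recursive Refinement

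We first show that any set of multiplications can be subdivided at the same rate as a dense product.

**Lemma 5.1.** *Suppose that $X\subseteq\mathcal V$ uses at most $f$ entries of each matrix. Then $X$ can be partitioned into $X_0,X_1,\dots,X_8$ so that $|X_0|\le6f$ and each of $X_1,\dots,X_8$ uses at most $f/4$ entries of each matrix.*

*Proof.* We use a standard rounding argument. Given two nonnegative weight vectors $\alpha$ and $\beta$ on a finite index set, consider the polytope of vectors $x$ with entries in $[0,1]$ such that

$$\alpha\cdot x=\tfrac12\sum_i\alpha_i\qquad\text{and}\qquad\beta\cdot x=\tfrac12\sum_i\beta_i.$$

It is nonempty, and any vertex has at most two fractional coordinates. Discard those indices, and classify the others according to whether $x_i=0$ or $x_i=1$. Each class carries at most half of each weight.

Apply this to the indices $i$, weighted by their numbers of entries in $W^{\mathbf A}(X)$ and in $W^{\mathbf C}(X)$. We obtain two sets of multiplications, each using at most $(f/2,f,f/2)$ entries of $(\mathbf A,\mathbf B,\mathbf C)$. A multiplication with a given $i$ is determined by its $\mathbf B$-entry, so at most $2f$ multiplications are discarded.

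Next split each of the two sets by $k$, halving its $\mathbf A$- and $\mathbf B$-entries. This gives four sets with bounds $(f/4,f/2,f/2)$ and discards at most $4\cdot f/2$ multiplications. Finally, split each of these by $j$. This gives eight sets with bounds $(f/4,f/4,f/4)$ and discards at most $8\cdot f/4$ multiplications. Let $X_0$ consist of everything discarded. ∎

Starting with $f=\varphi(X)$, apply the lemma recursively to $X_1,\dots,X_8$ until the sets are empty. The *recursive order* lists $X_0$ first and then $X_1,\dots,X_8$, each in its own recursive order. For every depth $d\ge0$, this order consists of

- at most $8^d$ intervals, called *cells*, each with footprint at most $3f/4^d$; and
- at most $\sum_{r<d}8^r\cdot6f/4^r\le6\cdot2^df$ *leftover* multiplications.

### 5.2 Parallel Upper Bound

**Theorem 5.2.** *For all $p$ and $s$, $\pi(p,s)=O(s^{1/6})$. Consequently $\pi(p,s)=\Theta(s^{1/6})$ when $p\ge s^{10}$.*

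*Proof.* If $L(p)\ge s^{5/6}L(ps)$, take an optimal $ps$-way partition and group its parts into nodes arbitrarily. Each node has footprint at most $sL(ps)\le s^{1/6}L(p)$.

Otherwise, take an optimal $p$-way partition and refine each part to the least depth $d$ with $8^d\ge s$. Distribute its cells evenly among the node's processors, and do the same with its leftovers. Each processor receives at most $8$ cells and at most $12L(p)/s^{2/3}+1$ leftovers. Its footprint is thus at most

$$60L(p)/s^{2/3}+3=O\bigl(s^{1/6}L(ps)\bigr).$$

The last statement follows from Theorem 4.4. ∎

### 5.3 Sequential Upper Bound

**Lemma 5.3.** *There is a constant $c$ such that, for every instance and every $M\ge3$, some ordering $\sigma_M$ satisfies*

$$Q_{\sigma_M}(m)\le c\,\max\{1,\sqrt{M/m}\}\;Q(M)\qquad\text{for all }m\ge3.$$

*Proof.* Applying Lemma 3.4(b) to an optimal schedule for capacity $M$ gives a partition with footprints at most $3M$ and volume at most $6Q(M)$. Concatenate the recursive orders of its parts.

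For a part with footprint $f$, let $d\ge0$ be least with $3f/4^d\le m$. Then $2^d\le6\max\{1,\sqrt{M/m}\}$. The cells at depth $d$ and the individual leftovers are intervals with footprints at most $m$. Their volume is at most $3\cdot2^df+18\cdot2^df$. Sum over the parts and apply Lemma 3.4(a). ∎

It remains to choose the capacity for which to partition.

**Theorem 5.4.** *For every finite set $\mathcal M$ of capacities, $\pi(\mathcal M)=O(\Lambda)$, where $\Lambda$ is given by (1).*

*Proof.* Let $M=\max\mathcal M$, and note that $\Lambda\ge1$. Let $m^*$ be the smallest capacity in $\mathcal M$ with $Q(m^*)\le\Lambda Q(M)$, and let $\sigma=\sigma_{m^*}$. Consider any $m\in\mathcal M$.

If $m\ge m^*$, then

$$Q_\sigma(m)\le c\,Q(m^*)\le c\Lambda Q(M)\le c\Lambda Q(m).$$

If $\sqrt m\le\Lambda$, then $Q_\sigma(m)\le12\Lambda Q(m)$ by (3).

In the remaining case, $m<m^*$ and $\sqrt m>\Lambda$. The first inequality gives $Q(m)>\Lambda Q(M)$, by the choice of $m^*$. The second gives $\sqrt{M/m}\le\Lambda^2$, by the definition of $\Lambda$. Applying Lemma 5.3 to $\sigma_{m^*}$ and then to $\sigma_M$, we obtain

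$$Q_\sigma(m)\le c\sqrt{m^*/m}\;Q(m^*)\le c^2\sqrt{M/m}\;Q(M)\le c^2\Lambda Q(m).\qquad∎$$

These upper bounds do not require a different memory manager for each level. Under least-recently-used replacement, an interval whose footprint fits in the cache causes at most one miss per entry. That policy therefore attains the bounds for all capacities at once.

Finally, we combine the sequential results.

**Corollary 5.5.**

1. *For two capacities, $\pi(\{m,M\})=\Theta((M/m)^{1/4})$ if $m\le M\le m^3/\log^4m$. If $M\ge m^{3+\varepsilon}$ with $0<\varepsilon\le1$, it lies between $\Omega(\varepsilon\sqrt m)$ and $O(\sqrt m)$.*
2. *For every finite $\mathcal M$, $\pi(\mathcal M)$ lies between $\Omega(\Lambda/\log2\Lambda)$ and $O(\Lambda)$.*
3. *$\pi(\{3,4,\dots,M\})$ lies between $\Omega(M^{1/6}/\log^{1/3}M)$ and $O(M^{1/6})$.*

*Proof.* The upper bounds follow from Theorem 5.4. For the third, we use

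$$\min\{\sqrt m,(M/m)^{1/4}\}\le(\sqrt m)^{1/3}\bigl((M/m)^{1/4}\bigr)^{2/3}=M^{1/6}.$$

The lower bounds follow from Theorem 4.6, since adding capacities cannot lower the price. For the second, choose $m$ attaining the maximum in (1). Then $\sqrt m\ge\Lambda$, so $\sqrt m/\log m=\Omega(\Lambda/\log2\Lambda)$. For the third, choose $m=\lceil M^{1/3}\log^{4/3}M\rceil$ when $M$ is large. ∎

For comparison, the classical estimate (3) gives only $O(\sqrt M)$ in the third statement. We also note that enlarging both caches by a constant factor $\kappa$ does not remove the gap. We can apply Theorem 4.6 to $\kappa m$ and $\kappa M$, and Lemma 5.3 shows that the optima for the original capacities are larger by at most a factor of $O(\sqrt\kappa)$.

## 6. Conclusion

We have shown that, for classical SpGEMM algorithms, the optimal communication costs of the levels of a hierarchical machine can be mutually incompatible, even when one input is dense (Sec. 4). We have also shown that partitioning for one well-chosen level gives the best possible worst-case guarantee (Sec. 5). This holds up to a logarithmic factor in the sequential model, and up to a constant factor in the parallel model when $p\ge s^{10}$. In particular, no cache-oblivious classical algorithm is optimal on every nonzero structure, however much preprocessing it is allowed.

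Two quantitative gaps remain. We do not know whether the logarithmic factor near $M=m^3$ is necessary. We also have not determined the parallel price when there are few nodes relative to the number of processors per node.

Another direction is to express the price in terms of the number of nonzeros. Our instances have polynomial size, but we have not optimized the exponent. They are also artificial, and our constants are large. It would be useful to know whether matrices from applications such as algebraic multigrid or Markov clustering show a measurable conflict between levels, and which structural properties guarantee that nearly optimal partitions can be nested.
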